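# Exact Spherical Models: The Distributions That Make the Gaussian Classifier Optimal Under All Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Data on the unit sphere are routinely classified by fitting a Gaussian to each class. Hamsici and Martinez (2007) showed that this loses nothing for special pairs of classical spherical distributions. We ask the inverse question: for which spherical distributions is the Gaussian classifier optimal, however the classes are oriented? We answer it on $S^{p-1}$, $p\ge3$, without assuming a parametric form. For zero-mean classes with at least two free shape parameters, the covariance matrices must have a common determinant. Exactly one such family realizes all the covariances of a given determinant: the real Scrooge distribution of quantum information theory. We extend this distribution to arbitrary means. The extension has as many parameters as the Fisher-Bingham family, has an elementary normalizing constant, and is fitted by solving one scalar equation. Its Bayes classifier is a rescaled Mahalanobis rule, centered at the point that minimizes the mean fourth power of the distance to the data. We prove that no other family realizing all means and covariances makes a smooth recalibration of the Gaussian classifier optimal.

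**Keywords:** Directional Data, Bayes Classifier, Quadratic Discriminant Analysis, Scrooge Distribution, Characterization of Distributions.

## 1. Introduction

Normalizing images, documents or expression profiles to unit length places them on a sphere. The standard densities for such data have normalizing constants that require special methods, such as saddlepoint approximation (Kume and Wood, 2005). A common shortcut is to compute the mean and covariance of each class and classify as if the classes were Gaussian.

Hamsici and Martinez (2007) found cases in which this shortcut has zero *reducible error*, that is, no error beyond that of the Bayes classifier. One is a pair of von Mises-Fisher distributions with equal concentration. For Bingham distributions they require equal eigenvalues and a rotation in the plane of two eigenvectors. For Kent distributions they require a planar rotation and two further inequalities. Other configurations were studied by simulation.

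Actual classes differ in shape and are not related by planar rotations. We therefore turn the problem around: *which spherical distributions make the Gaussian classifier optimal for classes of varying shape and arbitrary orientation?*

In $\mathbb R^p$ there are infinitely many answers. Any elliptical family with a fixed decreasing profile and finite variance will do, provided the covariance determinants agree (see Bose et al., 2015). On the sphere, we show that the profile is forced. The densities must have the form
$$f(x)=q(x)^{-(p+2)/2},$$
where $q$ is a polynomial of degree at most two. For zero-mean members of this family, equal determinants make the ordinary Gaussian classifier optimal. After an explicit change of center and scale, it is optimal with no condition on the classes.

Section 2 defines the problem and reviews related distributions. Section 3 shows that the planar restriction cannot be removed for Bingham classes, and then constructs the new family and its classifier. Section 4 proves uniqueness for the ordinary Gaussian classifier, and Section 5 does so for its recalibrations. Section 6 concludes.

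## 2. Spherical Models

### 2.1 Models and Distances

Throughout, $p\ge3$ and $\nu=(p+2)/2$. Densities are taken with respect to the uniform probability measure $\sigma$ on $S^{p-1}$, and $|\cdot|$ is the determinant.

The mean $m$ and covariance $\Sigma$ of a density form an *admissible* pair: $\Sigma$ is positive definite and $\|m\|^2+\operatorname{tr}\Sigma=1$. Up to constants, the negative log-likelihood of the Gaussian fit is the *Gaussian distance*
$$(x-m)^T\Sigma^{-1}(x-m)+\ln|\Sigma|.\tag{1}$$

**Definition 1** *A* model *is a set $\mathcal M$ of continuous densities on $S^{p-1}$ such that $f\circ R\in\mathcal M$ whenever $f\in\mathcal M$ and $R\in SO(p)$. A* distance *assigns to each $f\in\mathcal M$ a continuous function $D_f$, with $D_{f\circ R}=D_f\circ R$. The distance is* exact *on $\mathcal M$ if*
$$D_f(x)<D_g(x)\ \Longrightarrow\ f(x)\ge g(x)\qquad(f,g\in\mathcal M,\ x\in S^{p-1}).$$

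If this implication fails at one point, it fails on an open set. The minimum-distance rule then has positive reducible error for $f$ and $g$ under equal priors. In the models we construct, the density is a decreasing function of the distance. The rule is then Bayes for any number of classes, however ties are broken.

### 2.2 Related Distributions

The volume of an ellipsoid in polar coordinates gives $\int(\theta^TB\theta)^{-p/2}d\sigma=|B|^{-1/2}$. Differentiating in $B$ shows that every positive definite $S$ satisfies
$$p\,|S|^{-1/2}\int(\theta^TS^{-1}\theta)^{-\nu}\,\theta\theta^T\,d\sigma(\theta)=S.\tag{2}$$
Hence, when $\operatorname{tr}\Sigma=1$,
$$f_\Sigma(x)=p\,|\Sigma|^{-1/2}(x^T\Sigma^{-1}x)^{-\nu}\tag{3}$$
is a zero-mean density with covariance $\Sigma$.

This much is known. The complex version of (3) is the Scrooge ensemble of Jozsa et al. (1994), which minimizes accessible information. It is also the Gaussian adjusted projected measure of Goldstein et al. (2006). The real version is studied by Wootters (2018).

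The angular central Gaussian (Tyler, 1987) has exponent $p/2$ in place of $\nu$. It too has a Mahalanobis-type Bayes rule, but its matrix parameter is not proportional to its covariance in general.

Let $\mathcal T$ be the model of all densities $q^{-\nu}$, where $q$ is a polynomial of degree at most two that is positive on the sphere. Conditioning a multivariate $t$ distribution with two degrees of freedom on the sphere produces a density of this form. Conditioned $t$ distributions appear in Kato and Shimizu (2004). We have not found the solution of the moment equations in Theorem 5 for $m\neq0$, or the characterizations in Sections 4 and 5, in the literature.

### 2.3 Profiles and Their Moments

Exactness forces the members of a model to share one profile.

**Lemma 2** *Let $D$ be exact on $\mathcal M$.*

*(i) If $D_f(x)<D_g(y)$, then $f(x)\ge g(y)$.*

*(ii) Let $\mathcal F\subset\mathcal M$ consist of densities whose distances are quadratic forms, with nondegenerate ranges $J_f=D_f(S^{p-1})$. If the union of the interiors of the $J_f$ is an interval, then there is a continuous $\psi$ on $\bigcup J_f$ such that $f=\psi\circ D_f$ for all $f\in\mathcal F$.*

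**Proof** For (i), choose $R$ with $Rx=y$ and compare $f$ with $g\circ R$.

For (ii), suppose $D_f(x)=D_g(y)=t$. Every local extremum of a quadratic form on the sphere is global. So if $t>\min J_f$, then $x$ is a limit of points where $D_f<t$. If $t<\max J_g$, then $y$ is a limit of points where $D_g>t$. In either case (i) gives $f(x)\ge g(y)$.

When $J_f\cap J_g$ has interior, one of these cases always occurs, and the same holds with $f$ and $g$ exchanged. Thus $f(x)=g(y)$. Taking $g=f$ gives $f=\psi_f\circ D_f$, and $\psi_f$ is continuous by compactness. These functions agree on overlapping ranges. If two ranges only touch, their common point is interior to a third range, so the functions agree there too. ■

For a continuous $\psi$ on an interval $J$ and $c\in J^p$, put
$$u_i(c)=\int\psi\Big(\sum_kc_kx_k^2\Big)\,x_i^2\,d\sigma(x).\tag{4}$$
These moments satisfy a form of the classical Euler-Poisson-Darboux equations for Dirichlet averages (Carlson, 1977).

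**Lemma 3** *Wherever $c_i\ne c_j$,*
$$\frac{\partial u_i}{\partial c_j}=\frac{u_i-u_j}{2(c_i-c_j)}.\tag{5}$$

**Proof** First let $\psi$ be $C^1$. Apply the rotation field $x_j\partial_i-x_i\partial_j$ to $x_ix_j\psi(\sum c_kx_k^2)$. The result integrates to zero, so
$$u_i-u_j=2(c_i-c_j)\int\psi'\Big(\sum_kc_kx_k^2\Big)x_i^2x_j^2\,d\sigma.\tag{6}$$
This is (5). For continuous $\psi$, approximate locally uniformly by $C^1$ functions. Both $u_i$ and the right side of (5) converge locally uniformly where $c_i\neq c_j$, so (5) passes to the limit. ■

## 3. Exact Classifiers

### 3.1 Bingham Distributions

Let $B(A)$ have density proportional to $\exp(x^TAx)$. We first show that the planar rotations of Hamsici and Martinez (2007, Theorems 7 and 9) are almost always the only ones that work.

**Proposition 4** *For almost every symmetric $A$, the following holds. If the Gaussian classifier has zero reducible error for $B(A)$ and $B(R^TAR)$, then $R^TAR$ is obtained from $A$ by a rotation in the plane of two eigenvectors.*

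**Proof** Take $A=\operatorname{diag}(\lambda_i)$, so that $\Sigma=\operatorname{diag}(s_i)$, and put $r_{ij}=E(x_i^2x_j^2)/(s_is_j)$ for $i<j$. These functions are analytic in $\lambda$. At $\lambda=0$, the moments of the uniform distribution give
$$\frac{\partial\ln r_{ij}}{\partial\lambda_k}=\frac{1+2e}{p+4}-\frac{2+2e}{p+2}+\frac1p,$$
where $e=1$ if $k\in\{i,j\}$ and $e=0$ otherwise. Different pairs therefore give different functions. Outside a null set, the $\lambda_i$ are distinct and so are the $r_{ij}$.

Let $H=A-R^TAR$ and $G=R^T\Sigma^{-1}R-\Sigma^{-1}$. We may assume $H\ne0$. Then $H$ is indefinite, since its trace is zero. Zero reducible error gives $(x^THx)(x^TGx)\ge0$ for all $x$. Hence $x^TGx$ vanishes at every regular point of the cone $x^THx=0$. The form $x^THx$ is either irreducible or a product of two distinct real linear forms, so $G=cH$ for some $c$.

Thus $R$ commutes with $\Sigma^{-1}+cA$. By (6), entries $i$ and $j$ of this diagonal matrix coincide exactly when $c=2r_{ij}$, which happens for at most one pair. Up to a diagonal matrix of signs, $R$ is therefore a rotation in one coordinate plane. ■

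### 3.2 The Family $\mathcal T$

Given an admissible pair $(m,\Sigma)$, let $\tau>0$ solve
$$\tau=\operatorname{tr}\Sigma+\|2\Sigma(\tau I+2\Sigma)^{-1}m\|^2.\tag{7}$$
The right side is continuous, positive and non-increasing for $\tau\ge0$, so there is exactly one solution. Define
$$a=\tau(\tau I+2\Sigma)^{-1}m,\qquad S=\Sigma+(m-a)(m-a)^T,\qquad w=1-\|a\|^2.$$
Since $\|a\|\le\|m\|<1$, we have $w>0$.

**Theorem 5** *For every admissible $(m,\Sigma)$, exactly one member of $\mathcal T$ has mean $m$ and covariance $\Sigma$. It is*
$$f(x)=p\,w\,|S|^{-1/2}\big[(x-a)^TS^{-1}(x-a)\big]^{-\nu}.\tag{8}$$
*The point $a$ is the minimizer of $z\mapsto E\|x-z\|^4$, and $S=E(x-a)(x-a)^T$.*

**Proof** We pair the two ends of each chord through $a$. This is the device behind Malmheden's solution of the Dirichlet problem in a ball (see Agranovsky et al., 2010).

Write $y=x-a=r(\theta)\theta$, with $\theta\in S^{p-1}$. Then $r(\theta)=-a^T\theta+\sqrt{w+(a^T\theta)^2}$, so
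$$r(\theta)r(-\theta)=w,\qquad x^T\theta=\tfrac12\big(r(\theta)+r(-\theta)\big).$$
The area element is $d\sigma(x)=r(\theta)^{p-1}d\sigma(\theta)/(x^T\theta)$. For the function (8), this gives
$$f\,d\sigma(x)=p\,w\,|S|^{-1/2}(\theta^TS^{-1}\theta)^{-\nu}\,\frac{2\,r(\theta)^{-3}}{r(\theta)+r(-\theta)}\,d\sigma(\theta).$$

Multiplying by $\|y\|^2y$ produces an odd integrand. Multiplying by $yy^T$ produces the factor $2r(\theta)^{-1}/(r(\theta)+r(-\theta))$, whose even part is $1/w$. With (2), we obtain
$$\int\|y\|^2y\,f\,d\sigma=0,\qquad\int yy^Tf\,d\sigma=S.\tag{9}$$

On the sphere, $w=\|y\|^2+2a^Ty$. Integrating this identity against $yf$ and against $f$ gives
$$w\int yf\,d\sigma=2Sa,\qquad w\int f\,d\sigma=\operatorname{tr}S+2a^T\!\int yf\,d\sigma.$$
The definitions and admissibility give
$$\operatorname{tr}S=\tau,\qquad2\Sigma a=\tau(m-a),\qquad w=\tau+2a^T(m-a).$$
It follows that $2Sa=w(m-a)$. Hence $\int yf\,d\sigma=m-a$ and $\int f\,d\sigma=1$. So $f$ is a density with mean $m$, and by (9) its covariance is $\Sigma$. The first equation in (9) says that $a$ is the stationary point of the strictly convex function $E\|x-z\|^4$.

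Finally, if two densities $q_1^{-\nu}$ and $q_2^{-\nu}$ have the same first and second moments, then
$$\int(q_1-q_2)(q_1^{-\nu}-q_2^{-\nu})\,d\sigma=0.$$
The integrand is negative wherever $q_1\ne q_2$, so the densities coincide. ■

When $m=0$, we have $a=0$ and $S=\Sigma$, and (8) reduces to (3).

**Corollary 6** *For any number of classes in $\mathcal T$, with priors $P_k$, the Bayes classifier is*
$$\arg\min_k\ \left(\frac{|S_k|}{P_k^2\,w_k^2}\right)^{1/(p+2)}(x-a_k)^TS_k^{-1}(x-a_k).\tag{10}$$
*Under equal priors, this has two consequences.*

*(i) If the means are zero and the $|\Sigma_k|$ are equal, the ordinary Gaussian classifier is Bayes.*

*(ii) If the $\|a_k\|$ are equal and the $|S_k|$ are equal, the classifier built from the Gaussians $N(a_k,S_k)$ is Bayes. This includes arbitrary rotations of any member of $\mathcal T$.*

**Proof** By (8), $P_kf_k(x)$ is $p$ times the $(-\nu)$-th power of the quantity in (10). In (i) and (ii), both (10) and the Gaussian rule reduce to the smallest Mahalanobis distance. ■

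For example, the eigenvalues $(9,2,2)/13$ describe a bipolar class on $S^2$, and $(6,6,1)/13$ describe a girdle. The two products agree. The ordinary Gaussian classifier therefore separates the corresponding densities (3) optimally in every relative position.

## 4. Uniqueness for the Gaussian Classifier

We now show that both ingredients of Corollary 6(i), the common determinant and the family (3), are forced.

### 4.1 The Determinant Must Be Constant

Let $\Delta=\{s:s_1>\dots>s_p>0,\ \sum s_i=1\}$ be the set of simple spectra of zero-mean classes, and put $\ell=\sum\ln s_i$. The next lemma allows a general scale and offset, which Section 5 will need.

**Lemma 7** *Let $D$ be exact on $\mathcal M$, and let $\mathcal N\subset\Delta$ be a $C^1$ submanifold. Suppose each $s\in\mathcal N$ is the covariance spectrum of a zero-mean $f\in\mathcal M$ with*
$$D_f(x)=\alpha(s)\,x^T\Sigma^{-1}x+\beta(s),\tag{11}$$
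*where $\alpha>0$ and $\beta$ are $C^1$. Define 1-forms on $\mathcal N$ by*
$$\omega_i=d\ln(s_i/\alpha),\qquad\xi=d\beta/\alpha,\qquad\zeta=\tfrac12\big((p+2)\,d\ln\alpha-d\ell+\xi\big).$$
*Then $d\ell\wedge d\alpha=0$, and*
$$(\omega_i+\zeta)\wedge(\zeta+s_i\xi)=0\qquad(i=1,\dots,p).\tag{12}$$

**Proof** Rotate each class so that $\Sigma=\operatorname{diag}(s)$. On the sphere, $D_f=\sum c_ix_i^2$ with $c_i=\alpha/s_i+\beta$. Near a given point of $\mathcal N$, the ranges of these forms have a common interior point. Lemma 2 then provides a profile $\psi$, whose moments (4) satisfy $u_i(c(s))=s_i$. By (5), at $c(s)$,
$$\partial u_i/\partial c_j=-s_is_j/(2\alpha)\qquad(j\ne i).$$

Put $\vartheta=\alpha^{-1}\sum_js_j\,dc_j=p\,d\ln\alpha-d\ell+\xi$. Along a curve in $\mathcal N$ on which $c_i$ is constant, the chain rule in the remaining variables gives $d\ln s_i=-\vartheta/2$. Where $dc_i\ne0$, every vector in the kernel of $dc_i$ is tangent to such a curve. Therefore
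$$(d\ln s_i+\vartheta/2)\wedge dc_i=0,\tag{13}$$
and this is trivial where $dc_i=0$.

The first factor in (13) is $\omega_i+\zeta$, and the second is a positive multiple of $s_i\xi-\omega_i$. Adding $\omega_i+\zeta$ to the latter form gives (12). Multiplying (13) by $s_i$ and summing gives $0=\sum ds_i\wedge dc_i=d\ell\wedge d\alpha$. ■

**Theorem 8** *Let the Gaussian distance be exact on $\mathcal M$. If the covariance spectra of the zero-mean members of $\mathcal M$ include a connected $C^1$ submanifold $\mathcal N\subset\Delta$ of dimension at least two, then $|\Sigma|$ is constant on $\mathcal N$.*

**Proof** Here $\alpha=1$ and $\beta=\ell$, so $\xi=d\ell$ and $\zeta=0$. Equation (12) becomes $ds_i\wedge d\ell=0$ for every $i$. The $ds_i$ span a space of dimension at least two, so $d\ell=0$. ■

In particular, these spectra cannot fill an open subset of $\Delta$. The $p-2$ free shape parameters in Corollary 6(i) are the most possible.

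### 4.2 The Profile Is Unique

Fix $0<\delta<p^{-p}$, and let
$$\mathcal B_\delta=\Big\{b\in(0,\infty)^p:\ \sum_i1/b_i=1,\ \prod_i1/b_i=\delta\Big\}.$$
This set is compact. Let $J_\delta$ be the smallest interval containing all the coordinates of its points.

**Lemma 9** *Let $\eta$ be continuous on $J_\delta$, and define $u_i$ by (4) with $\eta$ in place of $\psi$. If $u_1,\dots,u_p$ vanish on $\mathcal B_\delta$, then $\eta=0$.*

**Proof** We use Abel inversion in the following form. Let $T$ have a beta distribution, and let $h$ be continuous on a segment with endpoint $t_*$. If
$$E\,h\big(t_*+T(t-t_*)\big)=0$$
for all $t$ in the segment, then $h=0$ there. Indeed, with beta parameters $(\mu,\mu')$, the hypothesis reads
$$\int_0^yz^{\mu-1}h(t_*\pm z)(y-z)^{\mu'-1}dz=0,$$
and fractional integration is injective. An extra factor $T$ inside the expectation only changes $\mu$.

*Step 1: for $p=3$, the moments vanish on a box.* The reciprocals of the coordinates of a point of $\mathcal B_\delta$ are the roots of $z^3-z^2+vz-\delta$ for some $v$. Equivalently, they solve
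$$\phi(z):=z-z^2+\delta/z=v.$$
Since $\delta<1/27$, the equation $z^2(1-2z)=\delta$ has two positive roots $z_1<z_2$. On $(0,\infty)$, the function $\phi$ falls from $+\infty$ to $\phi(z_1)$, rises to $\phi(z_2)$, and then falls to $-\infty$.

For $\phi(z_1)<v<\phi(z_2)$, the ordered coordinates $b_1(v)<b_2(v)<b_3(v)$ are therefore smooth and monotone. They sweep out the interiors of three adjacent intervals $I_i=[t_{i-1},t_i]$, whose union is $J_\delta$.

Let $V$ be a compact subinterval of $(\phi(z_1),\phi(z_2))$. On $V^3$ define
$$U_i(v_1,v_2,v_3)=u_i\big(b_1(v_1),b_2(v_2),b_3(v_3)\big).$$
These functions vanish on the diagonal. By (5), there is a constant $K$ such that $|\partial_jU_i|\le K\max_k|U_k|$ pointwise for $j\ne i$.

Let $M(r)$ be the maximum of all the $|U_k|$ over points with $\max v_j-\min v_j\le r$. Integrate $U_i$ along the segment from $(v_i,v_i,v_i)$ to $(v_1,v_2,v_3)$, on which the $i$-th variable is constant. This gives
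$$M(r)\le2K\int_0^rM(r')\,dr'.$$
By Gronwall's inequality, $M=0$. Since $V$ is arbitrary, continuity shows that the $u_i$ vanish on all of $I_1\times I_2\times I_3$.

*Step 2: for $p=3$, $\eta$ vanishes.* For uniform $x$, the variables $T=x_2^2+x_3^2$ and $T'=x_3^2/T$ are independent and beta distributed. Put
$$h(t)=E\big[T\,\eta(t_1+T(t-t_1))\big].$$
For $b_2\in I_2$ and $b_3\in I_3$,
$$0=(u_2+u_3)(t_1,b_2,b_3)=E\,h\big((1-T')b_2+T'b_3\big).$$
Taking $b_2=t_2$ and applying Abel inversion gives $h=0$ on $I_3$. Taking $b_3=t_2$ gives $h=0$ on $I_2$. A further inversion gives $\eta=0$ on $I_2\cup I_3$. The same argument for $u_1+u_2$, with $b_3$ fixed at $t_2$, gives $\eta=0$ on $I_1\cup I_2$.

By scaling, the result for $p=3$ holds for any prescribed positive value of $\sum1/b_i$.

*Step 3: $p>3$.* By the arithmetic-geometric mean inequality, each reciprocal coordinate $s$ of a point of $\mathcal B_\delta$ satisfies
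$$s\Big(\frac{1-s}{p-1}\Big)^{p-1}\ge\delta.$$
The solutions in $(0,1)$ form an interval around $1/p$. Its endpoints are attained when the other coordinates are equal. Thus, for either endpoint $t^*$ of $J_\delta$, there is a point $(t^*,t_*,\dots,t_*)\in\mathcal B_\delta$, and $p$ lies between $t^*$ and $t_*$.

Fix $b_4=\dots=b_p=t_*$. With $T=x_1^2+x_2^2+x_3^2$, put
$$h(t)=E\big[T\,\eta(t_*+T(t-t_*))\big].$$
The direction of $(x_1,x_2,x_3)$ is uniform and independent of $T$. So $u_1,u_2,u_3$ are the moments (4) of $h$ on $S^2$. They vanish at every positive triple whose reciprocals have the same sum and product as those of $(t^*,t_*,t_*)$.

By Step 2, $h=0$ between $t_*$ and $t^*$. By Abel inversion, so is $\eta$. The two choices of $t^*$ give segments that both contain $p$, and together they cover $J_\delta$. ■

**Theorem 10** *Let $0<\delta<p^{-p}$. Let $\mathcal M$ be a model of zero-mean densities whose covariances are precisely the positive definite matrices with trace one and determinant $\delta$. The Gaussian distance is exact on $\mathcal M$ if and only if*
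$$\mathcal M=\{f_\Sigma:\ \operatorname{tr}\Sigma=1,\ |\Sigma|=\delta\}.$$

**Proof** Sufficiency is Corollary 6(i). For necessity, note that the range of each form $x^T\Sigma^{-1}x$ has $p$ in its interior, and that these ranges cover $J_\delta$. By Lemma 2, every member of $\mathcal M$ equals $\psi(x^T\Sigma^{-1}x)$ for a single continuous $\psi$ on $J_\delta$.

Both $\psi(t)$ and $p\,\delta^{-1/2}t^{-\nu}$ have moments $u_i(b)=1/b_i$ on $\mathcal B_\delta$. By Lemma 9, their difference is zero. ■

The restriction $p\ge3$ is needed. On the circle every rotation is planar, and Bingham classes give a second solution.

## 5. Uniqueness for Calibrated Classifiers

Rule (10) handles unequal determinants by rescaling the Gaussian fit. One might hope that another adjustment would do the same for the Bingham or Fisher-Bingham families. We now allow any smooth change of scale and prior weight for zero-mean classes, and any quadratic discriminant for the other classes.

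**Definition 11** *A distance is* calibrated Gaussian *if every $D_f$ is a polynomial of degree at most two, and $D_f$ has the form (11) whenever $f$ has zero mean. Here $\alpha>0$ and $\beta$ are functions of the spectrum of $\Sigma$ that are $C^2$ on $\Delta$.*

By Corollary 6, such a distance is exact on $\mathcal T$.

**Theorem 12** *Suppose every positive definite matrix of trace one is the covariance of a zero-mean member of the model $\mathcal M$. If some calibrated Gaussian distance is exact on $\mathcal M$, then $\mathcal M\subset\mathcal T$. In particular, $\mathcal T$ is the only model that realizes every admissible $(m,\Sigma)$ and has an exact calibrated Gaussian distance.*

**Proof** Apply Lemma 7 with $\mathcal N=\Delta$. We first show that $\xi=\zeta=0$.

*Step 1: $p\ge4$.* At a fixed point of $\Delta$, let $W=\operatorname{span}(\xi,\zeta)$. By (12), $\omega_i\in W$ whenever $\zeta+s_i\xi\ne0$. The $\omega_i$ are affinely independent, because the $p-1$ differences $d\ln(s_i/s_1)$ form a basis of the cotangent space.

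If $\dim W=2$, all $p$ of the $\omega_i$ lie in $W$, so $p-1\le2$. If $\dim W=1$, at most one of the forms $\zeta+s_i\xi$ vanishes. Then $p-1$ of the $\omega_i$ lie in $W$, so $p-2\le1$. Both cases are impossible, and $W=0$.

*Step 2: $p=3$.* Use $\ell$ and $v=s_1s_2+s_1s_3+s_2s_3$ as local coordinates, and put $\delta=e^\ell$. Since $d\ell\wedge d\alpha=0$, locally $\alpha=\alpha(\ell)$. Write
$$\rho=\alpha'/\alpha,\qquad\gamma=(5\rho-1)/2,\qquad\xi=\xi_1\,d\ell+\xi_2\,dv,$$
so that $\zeta=\gamma\,d\ell+\xi/2$.

The $s_i$ are the roots of $\chi(z)=z^3-z^2+vz-\delta$. Hence $\chi'(s_i)\,ds_i=\delta\,d\ell-s_i\,dv$ and $\delta/s_i=s_i^2-s_i+v$. After multiplication by $\chi'(s_i)$, equation (12) says that
$$\xi_2\Big[(z^2-z+v)(z+\tfrac12)+\tfrac12\chi'(z)\big((3\rho-1)z-\rho\big)\Big]+\xi_1(z+\tfrac12)+\gamma=0$$
at $z=s_1,s_2,s_3$. Modulo $\chi$, the bracket equals $L_1(z+\frac12)+L_2$, where
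$$L_1=(1-3\rho)v+\rho-\tfrac12,\qquad L_2=\rho v+\tfrac12(9\rho-1)\delta-\tfrac12\rho+\tfrac14.$$
A linear polynomial with three distinct roots vanishes identically, so
$$\beta_\ell+L_1\beta_v=0,\qquad L_2\beta_v=-\alpha\gamma.\tag{14}$$

Suppose $\gamma\ne0$ on an open set, and let $X=\partial_\ell+L_1\partial_v$. Differentiating the first equation of (14) in $v$ gives $X\beta_v=-(1-3\rho)\beta_v$. Applying $X$ to the second then gives
$$XL_2=\Big(1-2\rho+\frac{5\rho'}{5\rho-1}\Big)L_2.$$
Both sides are affine in $v$. Comparing first the coefficients of $v$ and then the remaining terms, we find
$$\rho'=-\rho^2(5\rho-1),\qquad4\rho(11\rho-1)\,\delta=(1-3\rho)(1+\rho).$$

The two polynomials in the second equation have no common root. So $\delta=F(\rho)$ for a rational function $F$, and $\rho$ is not constant. Differentiating $\ell=\ln F(\rho)$ gives
$$\frac{F'(\rho)}{F(\rho)}=-\frac1{\rho^2(5\rho-1)}$$
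on an interval, and hence identically. This is impossible, because the logarithmic derivative of a rational function has no double pole.

Therefore $\gamma=0$ and $\rho=1/5$ everywhere. Then $L_2>0$, and (14) gives $d\beta=0$. Again $\xi=\zeta=0$.

*Step 3: the profile.* Since $\Delta$ is connected, $\beta$ is constant on $\Delta$ and $\alpha$ is a constant multiple of $|\Sigma|^{1/(p+2)}$. After one increasing affine change of all the distances, we may assume
$$D_f(x)=|\Sigma|^{1/(p+2)}\,x^T\Sigma^{-1}x$$
for zero-mean members with simple spectrum.

When $s_2,\dots,s_p$ are of order $\varepsilon\to0$, the minimum of this form has order $\varepsilon^{(p-1)/(p+2)}$ and its maximum has order $\varepsilon^{-3/(p+2)}$. The interiors of the ranges thus cover $(0,\infty)$. Lemma 2 gives these members a common continuous profile $\psi$ on $(0,\infty)$.

With $c_i(s)=e^{\ell/(p+2)}/s_i$, the identities $u_i(c(s))=s_i$ extend by continuity to spectra with repeated entries. For each $\delta$, Lemma 9 now applies to
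$$\eta(t)=\psi\big(\delta^{1/(p+2)}t\big)-p\,\delta^{-1/2}t^{-\nu}.$$
Hence $\psi(t)=p\,t^{-\nu}$ for all $t>0$.

*Step 4: the remaining members.* Let $g\in\mathcal M$ and $y\in S^{p-1}$. By Lemma 2(i), $g(y)\ge p\,t^{-\nu}$ for every positive $t>D_g(y)$. Since $g(y)$ is finite, $D_g(y)>0$. Likewise, $g(y)\le p\,t^{-\nu}$ for $0<t<D_g(y)$. Thus $g=p\,D_g^{-\nu}$, which belongs to $\mathcal T$.

The last assertion follows from Theorem 5 and Corollary 6. ■

It remains to ask whether moving the center from $m$ to $a$ can be avoided.

**Proposition 13** *Let $f\in\mathcal T$ have nonzero mean. If the Gaussian distance is exact on the set of rotations of $f$, then $f$ is rotationally symmetric about an axis.*

*Consequently, no model realizing every admissible pair has an exact calibrated Gaussian distance of the form $\alpha_f(x-m)^T\Sigma^{-1}(x-m)+\beta_f$, with rotation-invariant constants $\alpha_f>0$ and $\beta_f$.*

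**Proof** Let $y=x-a$, $Q=(x-m)^T\Sigma^{-1}(x-m)$ and $Q_0=y^TS^{-1}y$. On the sphere, $\|y\|^2=1+\|a\|^2-2a^Tx$ is affine. By (9), the affine functions have two orthonormal bases in $L^2(f\,d\sigma)$:
$$\{1,\ \Sigma^{-1/2}(x-m)\}\qquad\text{and}\qquad\big\{\|y\|^2/\sqrt{E\|y\|^4},\ S^{-1/2}y\big\}.$$
The sum of squares of the basis functions is the same for both, so
$$1+Q=Q_0+\frac{\|y\|^4}{E\|y\|^4}.\tag{15}$$

If the tangential gradients of $Q$ and $Q_0$ were independent at some point, we could decrease $Q$ while increasing $Q_0$, and so decrease $f$. This contradicts Lemma 2(i). By (15), and since $a\ne0$, the gradient of $Q_0$ is therefore a multiple of that of $a^Tx$ away from the poles $\pm a/\|a\|$. Hence $Q_0$ and $f$ are constant on each parallel $\{a^Tx=\text{const}\}$, these sets being connected for $p\ge3$.

For the second assertion, the model would be $\mathcal T$ by Theorem 12. On the rotations of a single member, the stated distance gives the same rule as (1). But by Theorem 5, $\mathcal T$ has members with nonzero mean and three distinct covariance eigenvalues, and these are not rotationally symmetric. ■

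Equation (15) identifies what the ordinary Gaussian fit gets wrong on this family. It adds a fourth-power term to the Mahalanobis distance that the Bayes rule uses.

## 6. Conclusions

Among rotated copies of a typical Bingham distribution, spherical and Gaussian classification agree only for the planar rotations found by Hamsici and Martinez (2007). If we instead require agreement under all rotations, that requirement determines the distribution. For zero-mean classes of varying shape, it forces a common covariance determinant (Theorem 8), and the Scrooge densities are the only way to realize all covariances with that determinant (Theorem 10). For arbitrary means and covariances, the family (8) is the only one that a calibrated Gaussian classifier separates optimally (Theorem 12).

Rule (10) needs only the class means, the class covariances and one root of (7) per class. Sample moments with nonsingular covariance are admissible, so on such samples (10) is exactly the Bayes rule for the moment-fitted spherical densities. These densities decay as a power of the distance, and so have heavier tails than Fisher-Bingham densities. We have not tested how well they fit particular data sets.
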